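# Linear Convergence of EDM Methods for Robust Euclidean Embedding with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust Euclidean embedding (REE) fits points to incomplete dissimilarities in the $\ell_1$ sense, subject to bounds on the distances. Zhou, Xiu and Qi penalized its Euclidean constraint and showed that, above a threshold on the penalty parameter, the accumulation points of their algorithm `PREEEDM` are stationary for the penalized problem. We prove considerably more for generic data, that is, for weights, dissimilarities and bounds outside the zero set of a polynomial. For any graph of measured pairs and any fixed positive penalty parameter, the whole sequence converges R-linearly from every starting point. No rigidity or second-order condition is assumed. An example shows that the error can be of order $1/k$ for exceptional data. We then add a multiplier shift, which leaves the cost of a step unchanged. Given generic data with positive lower bounds on the measured pairs, and one feasible point, the new method keeps its penalty parameter bounded and converges R-linearly to a KKT point of the unpenalized REE problem. Both results rest on an error bound that holds even where the stationary points form a continuum.

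**Keywords** Euclidean distance matrix · majorization method · generic data · error bound · linear convergence

**Mathematics Subject Classification** 90C26 · 90C30 · 90C31 · 14P10

## 1 Introduction

This paper strengthens the convergence theorem of Zhou, Xiu and Qi [22] for robust Euclidean embedding. We state the problem and our results here, and discuss related work in Sect. 2.

### 1.1 Problem description

Let $\mathcal P$ be the set of pairs $e=\{i,j\}$ of distinct indices in $\{1,\dots,n\}$, and let $\mathcal E\subseteq\mathcal P$ be the measured pairs. Each $e\in\mathcal E$ has a weight $W_e>0$ and a dissimilarity $\delta_e>0$. Each $e\in\mathcal P$ has real bounds $L_e<U_e$, with $L_e>0$ if $e\in\mathcal E$. For fixed $n$, $r$ and $\mathcal E$, the *data* $\pi=(W,\delta,L,U)$ therefore range over an open set.

For $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{r\times n}$, let $D(X)$ be the Euclidean distance matrix (EDM) with entries $\|\mathbf x_i-\mathbf x_j\|^2$. The REE problem is

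$$\min_X\ \sum_{e\in\mathcal E}W_e\Big|\sqrt{D(X)_e}-\delta_e\Big|\qquad\text{s.t.}\quad L_e\le D(X)_e\le U_e\quad(e\in\mathcal P).\tag{1}$$

On $[L_e,U_e]$ put $\psi_e(t):=W_e|\sqrt t-\delta_e|$ if $e\in\mathcal E$, and $\psi_e(t):=0$ otherwise. Put $\psi_e:=+\infty$ off this interval. A symmetric matrix is *hollow* if its diagonal is zero. Let $\psi(D):=2\sum_e\psi_e(D_e)$ for hollow $D$, and $\psi(D):=+\infty$ otherwise. The domain of $\psi$ is a compact box $\mathcal B$.

With $J:=I-\frac1n\mathbf 1\mathbf 1^T$, define the closed cone

$$\mathcal M:=\{Z\in\mathcal S^n:\ -JZJ\succeq0,\ \operatorname{rank}(JZJ)\le r\},$$

which is $-\mathcal K^n_+(r)$ in the notation of [22]. Problem (1) amounts to minimizing $\psi$ over $\mathcal M$. The penalized problem (PREE) is

$$\min_D\ F(D):=\psi(D)+\rho g(D),\qquad g(D):=\tfrac12\operatorname{dist}^2(D,\mathcal M),\tag{2}$$

where distances are in the Frobenius norm. Let $\Pi(D)$ be the set of points of $\mathcal M$ nearest to $D$, and let

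$$\operatorname{Prox}_\rho(Z):=\operatorname*{argmin}_D\Big\{\psi(D)+\frac\rho2\|D-Z\|^2\Big\}.$$

The method `PREEEDM` alternates these two maps. Theorem 2 of [22] assumes that $L_e\le\delta_e^2\le U_e$ on $\mathcal E$ and that

$$\rho>\rho_o:=\max_{e\in\mathcal E}\frac{W_e}{4\delta_e^3}.$$

It asserts sufficient decrease, stationarity of accumulation points for (2), and convergence when some accumulation point is isolated.

### 1.2 Our approach and main contributions

That theorem leaves three questions open. A single small dissimilarity makes $\rho_o$ very large, so what happens for $\rho\le\rho_o$? How fast is the convergence? Can steps of the same cost solve (1) itself, without sending $\rho$ to infinity? We answer all three for generic data.

(i) For every graph $\mathcal E$, every $\rho>0$ and all data outside an algebraic set depending on $\rho$, every run of the unmodified algorithm converges R-linearly. The signs of the residuals become constant after finitely many steps (Thm. 1). The threshold, the isolation hypothesis and the condition $L_e\le\delta_e^2\le U_e$ are not needed.

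(ii) The exceptional set cannot be dropped. Under all hypotheses of [22], the error can be of exact order $1/k$ (Example 1).

(iii) For generic data, and given one feasible point, `PREEEDM` with multiplier shifts converges R-linearly to a KKT point of (1), with a bounded penalty parameter (Thm. 2). The rate counts every projection performed.

The main obstacle is missing data. An unmeasured pair whose bounds are inactive offers no parameter to perturb. Moreover, a flexible graph, such as a path in the plane, has continua of noncongruent solutions for an open set of data. The usual generic second-order conditions are therefore false here. We use instead the fact that the equilibrium equation is linear in the configuration once the multipliers are fixed. Together with a dimension count, this gives an error bound at every stationary point (Lemma 2 and Prop. 1).

A second generic property replaces the convexity of the subproblem: the objective value of a stationary point determines its multipliers.

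### 1.3 Organization of the paper

Sect. 2 reviews earlier work, and Sect. 3 contains the key lemma. Sect. 4 describes the stationary points for generic data. Sects. 5 and 6 prove the two convergence theorems, and Sect. 7 concludes.

## 2 Literature Review

### 2.1 On penalty methods

The journal version of [22] adds that stationary points of (2) are approximately critical for the original problem. The recent EDM method of Zhao, Li and Qi [21] still obtains convergence of the sequence from an isolation hypothesis.

For $\rho>\rho_o$, that hypothesis can be removed by the Kurdyka–Łojasiewicz (KL) theory [2]; see [11] for distance penalties. The rate then depends on an unknown exponent, and linear convergence is guaranteed when the exponent is $1/2$ [12].

Whole-sequence convergence with a growing penalty or a vanishing smoothing parameter has been proved under KL assumptions by Xu, Li and Pong [20] and by Tao [19]. A KL analysis of a fixed-penalty multiplier method appears in [13]. Local linear convergence of multiplier methods is known under second-order sufficiency [9]. Deng and Wang [5] prove linear convergence of a different robust scaling method to the true configuration, when the outliers are sufficiently sparse. We assume no model for the errors, and our conclusions concern stationary points.

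### 2.2 On generic regularity

Generic optimality conditions go back to Spingarn and Rockafellar [18]. For semialgebraic problems, Drusvyatskiy, Ioffe and Lewis proved generic nondegeneracy under linear perturbations of all variables [7]. They also proved local linear convergence of alternating projections for generic translates of two sets [8]. These are the closest general results we know. They perturb in all directions, which the data of an incomplete instance of (1) do not allow.

Several ingredients below are borrowed:

- The isotropy computation in Lemma 2 is classical for generating families [1].
- Sard's theorem and kernels of stress matrices are standard tools of rigidity theory [10].
- The last step of Lemma 2 is the Morse–Bott argument; see [16].
- The passage from an error bound to a linear rate follows Luo and Tseng [15].
- Algorithm 2 uses an outer loop in the style of [4] and the feasible restart of [14].

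## 3 Background and Technical Lemmas

### 3.1 Stress matrices and projections

We identify a hollow matrix with the vector of its entries in $\mathbb R^{\mathcal P}$, and write $\omega\cdot D:=\sum_e\omega_eD_e$. The *stress matrix* $\Omega(\omega)$ is the symmetric matrix with off-diagonal entries $\omega_e$ and zero row sums. Expanding the squares gives $\omega\cdot D(X)=-\langle X,X\Omega(\omega)\rangle$, and hence

$$\nabla_X\big(\omega\cdot D(X)\big)=-2X\Omega(\omega).\tag{3}$$

Define a linear map $K$ on $\mathbb R^{\mathcal P}$ by $(K\omega)_{ij}:=\omega_{ij}-\frac12\big(\Omega(\omega)_{ii}+\Omega(\omega)_{jj}\big)$. For a hollow matrix $R$,

$$R=K\omega\quad\Longleftrightarrow\quad R+\mathbf y\mathbf 1^T+\mathbf 1\mathbf y^T=\Omega(\omega)\ \text{ for some }\mathbf y\in\mathbb R^n.\tag{4}$$

Stress matrices are orthogonal to all matrices $\mathbf y\mathbf 1^T+\mathbf 1\mathbf y^T$. Thus $2\,\xi\cdot K\omega=\langle\Omega(\xi),\Omega(\omega)\rangle$, and $K$ is symmetric positive definite.

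By classical scaling, $\mathcal M$ consists of the matrices $Z=D(X)+\mathbf y\mathbf 1^T+\mathbf 1\mathbf y^T$. We can choose $X$ with $X^TX=-\frac12JZJ$, and we call such an $X$ a *configuration of* $Z$. It is bounded when $Z$ is.

**Lemma 1** *Let $Z\in\Pi(Y)$ and let $X$ be a configuration of $Z$. Then $\|Z\|\le\|Y\|$, and $Z-Y=\Omega(\omega)$ for some $\omega$ with $X\Omega(\omega)=0$.*

*Proof* Since $\mathcal M$ is a cone, $\langle Z,Z-Y\rangle=0$, which gives the norm bound. Now differentiate $\|D(X)+\mathbf y\mathbf 1^T+\mathbf 1\mathbf y^T-Y\|^2$ at its minimizer. The derivative in $\mathbf y$ gives $(Z-Y)\mathbf 1=0$. The derivative in $X$ gives $X\Omega(\omega)=0$ by (3). □

### 3.2 Semialgebraic sets

A semialgebraic set is *thin* if it has empty interior. Equivalently, it has measure zero, or it lies in the zero set of a nonzero polynomial. We use the following standard facts [3, 6].

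- A set defined by a first-order formula from semialgebraic sets is semialgebraic.
- A semialgebraic set has finitely many connected components, and is a finite disjoint union of smooth semialgebraic manifolds.
- The critical values of a smooth semialgebraic map form a thin set (Sard's theorem).
- A semialgebraic set-valued map with nonempty values on an open set has a semialgebraic selection, which is $C^1$ off a thin set.

### 3.3 Equilibrium equations with a generic right-hand side

For $\mathcal A\subseteq\mathcal P$, we extend vectors in $\mathbb R^{\mathcal A}$ by zero.

**Lemma 2** *Let $\theta$ be a smooth semialgebraic map from an open subset of $\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}$ to $\mathbb R^{\mathcal A}$. Define*

$$\Theta(X,\omega):=\theta\big(D(X)_{\mathcal A},\omega\big),\qquad G_t(X,\omega):=\big(X\Omega(\omega),\ \Theta(X,\omega)-t\big).$$

*For all $t\in\mathbb R^{\mathcal A}$ outside a thin set, the following hold.*

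*(i) The pair $(D(X)_{\mathcal A},\omega)$ takes finitely many values on the zeros of $G_t$.*

*(ii) Let $z^*=(X^*,\omega^*)$ be a zero. There is $C>0$ such that, for every $z$ near $z^*$, some zero $\bar z=(\bar X,\omega^*)$ satisfies*

$$D(\bar X)_{\mathcal A}=D(X^*)_{\mathcal A}\qquad\text{and}\qquad\|z-\bar z\|\le C\|G_t(z)\|.$$

*Proof* The case $\mathcal A=\emptyset$ is trivial. Otherwise, partition $\mathbb R^{\mathcal A}$ into finitely many smooth semialgebraic manifolds $S$, on each of which $\Omega(\omega)$ has constant rank. Then

$$\mathcal C_S:=\{(X,\omega):\ \omega\in S,\ X\Omega(\omega)=0\}$$

is a smooth vector bundle over $S$. Outside a thin set, $t$ is a regular value of the restriction of $\Theta$ to every $\mathcal C_S$. Fix such a $t$. The zeros of $G_t$ are then the union of the manifolds $\Sigma_S:=\mathcal C_S\cap\Theta^{-1}(t)$.

Let $z=(X,\omega)\in\Sigma_S$. We claim that

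$$\ker G_t'(z)=T_z\Sigma_S=\{(\dot X,0):\ \dot X\Omega(\omega)=0,\ \dot D=0\},\tag{5}$$

where $\dot D$ denotes the derivative of $D(\cdot)_{\mathcal A}$ at $X$ in the direction $\dot X$. Put

$$\mathcal T:=\{(\dot X,\dot\omega)\in\mathbb R^{r\times n}\times\mathbb R^{\mathcal A}:\ \dot X\Omega(\omega)+X\Omega(\dot\omega)=0\},\qquad\iota(\dot X,\dot\omega):=(\dot D,\dot\omega).$$

Clearly $T_z\mathcal C_S\subseteq\mathcal T$. For two elements of $\mathcal T$, equation (3) gives

$$\dot\omega_1\cdot\dot D_2=-2\langle X\Omega(\dot\omega_1),\dot X_2\rangle=2\langle\dot X_1\Omega(\omega),\dot X_2\rangle=\dot\omega_2\cdot\dot D_1.$$

Thus $\iota(\mathcal T)$ is orthogonal to its image under $(a,b)\mapsto(b,-a)$, and so $\dim\iota(\mathcal T)\le|\mathcal A|$.

On the other hand, $\Theta'(z)=\theta'\circ\iota$ maps $T_z\mathcal C_S$ onto $\mathbb R^{\mathcal A}$. Hence $\theta'$ maps $\iota(\mathcal T)$ onto $\mathbb R^{\mathcal A}$, and by the dimension bound it is injective on $\iota(\mathcal T)$.

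Every element of $\ker G_t'(z)=\mathcal T\cap\ker\Theta'(z)$ therefore has $\dot D=0$ and $\dot\omega=0$. It belongs to the last set in (5). A vector in that set is tangent to the linear fibre of $\mathcal C_S$ and is annihilated by $\Theta'(z)$, so it lies in $T_z\Sigma_S$. Finally, $T_z\Sigma_S\subseteq\ker G_t'(z)$ because $G_t$ vanishes on $\Sigma_S$. This proves (5).

By (5), $(D(X)_{\mathcal A},\omega)$ is constant on each of the finitely many components of $\Sigma_S$. This gives (i).

For (ii), let $z^*\in\Sigma_S$, and let $\bar z$ be the point of $\Sigma_S$ nearest to $z$. For $z$ near $z^*$, this point lies in the component of $z^*$, and $z-\bar z$ is orthogonal to $T_{\bar z}\Sigma_S=\ker G_t'(\bar z)$. The rank of $G_t'$ is constant on this component, so its smallest nonzero singular value is at least some $c>0$ near $z^*$. Hence

$$\|G_t(z)\|\ge c\|z-\bar z\|-O(\|z-\bar z\|^2),$$

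which proves (ii). □

## 4 Stationary Points for Generic Data

### 4.1 One system for both models

For $t\in[L_e,U_e]$, the subdifferential of $\psi_e$ is

$$\partial\psi_e(t)=\frac{W_e\operatorname{Sign}(\sqrt t-\delta_e)}{2\sqrt t}+N_{[L_e,U_e]}(t).$$

Here $\operatorname{Sign}(0)=[-1,1]$, $N$ is the normal cone, and the first term is absent if $e\notin\mathcal E$. The graph of $\partial\psi_e$ is closed. By Fermat's rule,

$$D\in\operatorname{Prox}_\rho(Z)\quad\Longrightarrow\quad\rho(Z_e-D_e)\in\partial\psi_e(D_e)\quad(e\in\mathcal P).\tag{6}$$

Call a triple $s=(X,D,\omega)$ *admissible* if $D\in\mathcal B$ and $\omega_e\in\partial\psi_e(D_e)$ for all $e$. For a fixed $\mu\ge0$, define

$$\operatorname{res}(s):=\|X\Omega(\omega)\|+\|D(X)-D-\mu K\omega\|,$$

$$\mathcal L(s):=\sum_e\psi_e(D_e)+\omega\cdot\big(D(X)-D\big)-\frac\mu2\,\omega\cdot K\omega .$$

An admissible triple is *stationary* if $\operatorname{res}(s)=0$, and $\mathcal L(s)$ is then its *value*.

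For $\mu=0$, stationarity reads

$$\sum_{j\ne i}\omega_{ij}(\mathbf x_i-\mathbf x_j)=0\quad(1\le i\le n),\qquad\omega_e\in\partial\psi_e(D(X)_e)\quad(e\in\mathcal P).\tag{7}$$

These are the KKT conditions of (1).

For $\mu=1/\rho$, call $(D,Z)$ a *fixed pair* if $Z\in\Pi(D)$ and $D\in\operatorname{Prox}_\rho(Z)$. By Lemma 1, (4) and (6), a fixed pair yields a stationary triple with

$$\Omega(\omega)=\rho(Z-D)\qquad\text{and}\qquad\mathcal L(s)=\tfrac12F(D).\tag{8}$$

By (6), it also satisfies the stationarity condition (56) of [22], with $-Z$ as the projection of $-D$.

### 4.2 The error bound

**Proposition 1** *Fix $n$, $r$, $\mathcal E$ and $\mu\ge0$. For all data outside a thin set, the following hold.*

*(i) There are finitely many stationary values. Stationary triples with the same value $v$ have the same multiplier, denoted by $\omega(v)$, and the same entries $D_e$ for $e\in\mathcal E$.*

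*(ii) If a stationary triple has $D_e\in\{L_e,U_e,\delta_e^2\}$ for some $e\in\mathcal E$, then $|\omega_e|\ne W_e/(2\sqrt{D_e})$.*

*(iii) For each bounded set of admissible triples there are $\eta,C>0$ with the following property. For every $s$ in the set with $\operatorname{res}(s)\le\eta$, some stationary value $v$ satisfies*

$$\|\omega-\omega(v)\|\le C\operatorname{res}(s),\qquad|\mathcal L(s)-v|\le C\operatorname{res}(s)^2.\tag{9}$$

*(iv) If $D(X)\in\mathcal B$, $\nu_e\in N_{[L_e,U_e]}(D(X)_e)$ for all $e$, and $X\Omega(\nu)=0$, then $\nu=0$.*

*Proof* We discard the data with $\delta_e^2\in\{L_e,U_e\}$ for some $e\in\mathcal E$. A *pattern* $\sigma$ assigns one of three types to each pair. A triple *follows* $\sigma$ if it satisfies the corresponding conditions:

- *pinned*: $D_e=a_e$, where $a_e$ is a specified one of $L_e$, $U_e$ and (if $e\in\mathcal E$) $\delta_e^2$;
- *sloped*, for $e\in\mathcal E$, with a specified sign $\tau_e=\pm1$: $\ \tau_e(\sqrt{D_e}-\delta_e)\ge0$ and $\omega_e=\tau_eW_e/(2\sqrt{D_e})$;
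- *free*, for $e\notin\mathcal E$: $\ \omega_e=0$.

There are finitely many patterns, these conditions are closed, and every admissible triple follows some pattern.

Fix $\sigma$, and let $\mathcal A$ be its set of pinned and sloped pairs. For $\omega\in\mathbb R^{\mathcal A}$ and $e\in\mathcal A$, put $u_e:=D(X)_e-\mu(K\omega)_e$ and

$$(\Theta_e,\ t_e):=\begin{cases}(u_e,\ a_e)&\text{if $e$ is pinned},\\ (2\tau_e\omega_e\sqrt{u_e},\ W_e)&\text{if $e$ is sloped}.\end{cases}$$

The domain of $\Theta$ is given by $u_e>0$ for sloped $e$. This map has the form required in Lemma 2 and does not involve $\pi$. The map $\pi\mapsto t$ is a submersion. So, outside a thin set of data, the conclusions of Lemma 2 hold for all patterns. A stationary triple following $\sigma$ gives a zero $(X,\omega)$ of $G_t$ with $u=D_{\mathcal A}$.

Let $\mathcal L_\sigma$ be obtained from $\mathcal L$ by substituting $D_e=a_e$ for pinned $e$, $\omega_e=0$ for free $e$, and $\psi_e(D_e)=\tau_eW_e(\sqrt{D_e}-\delta_e)$ for sloped $e$. It is a smooth function of $X$, $\omega_{\mathcal A}$, the sloped entries of $D$, and $\pi$. It equals $\mathcal L$ on admissible triples following $\sigma$. Its gradient in the variables other than $\pi$ vanishes at each zero of $G_t$, when we take $D_{\mathcal A}=u$.

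(i) The values are finite in number by Lemma 2(i), since $\mathcal L_\sigma$ depends on $X$ only through $D(X)_{\mathcal A}$.

The data for which the second assertion fails form a semialgebraic set. Suppose it has interior points. By semialgebraic selection, on some open set there are two $C^1$ families of stationary triples, each following a fixed pattern. They have a common value $v(\pi)$, but differ in $\omega$ or in $D_{\mathcal E}$.

For either family, the chain rule gives $\nabla v=\nabla_\pi\mathcal L_\sigma$. Checking each type, we find for $e\notin\mathcal E$ that

$$(\partial_{L_e}+\partial_{U_e})v=-\omega_e .$$

For $e\in\mathcal E$ we find

$$\partial_{W_e}v=|\sqrt{D_e}-\delta_e|,\qquad\partial_{\delta_e}v=-W_e\operatorname{sign}(\sqrt{D_e}-\delta_e)\ \text{ if }D_e\neq\delta_e^2,$$

$$\big(\partial_{\delta_e}+2\sqrt{L_e}\,\partial_{L_e}+2\sqrt{U_e}\,\partial_{U_e}\big)v=-2\omega_e\sqrt{D_e}.$$

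Thus $\nabla v$ determines both $D_{\mathcal E}$ and $\omega$, a contradiction.

(ii) Such a triple follows a pattern in which $e$ is pinned. By Lemma 2(i), $\omega_e$ lies in a finite set that depends only on $t$. The weight $W_e$ does not occur in $t$. When the other data are fixed, the equality $|\omega_e|=W_e/(2\sqrt{a_e})$ can therefore hold for only finitely many $W_e$. By Fubini's theorem, the semialgebraic set of offending data is thin.

(iii) By compactness, it suffices to prove (9) near a stationary triple $s^*=(X^*,D^*,\omega^*)$, with $v=\mathcal L(s^*)$. Let $s$ be admissible and close enough to $s^*$. Any pattern $\sigma$ followed by $s$ is then followed by $s^*$, because the patterns are finitely many closed conditions.

We have $u=D_{\mathcal A}+O(\operatorname{res}(s))$, and hence $\|G_t(X,\omega)\|=O(\operatorname{res}(s))$. Lemma 2(ii) provides a zero $(\bar X,\omega^*)$ within $O(\operatorname{res}(s))$ of $(X,\omega)$, with $D(\bar X)_{\mathcal A}=D(X^*)_{\mathcal A}$. This proves the first inequality.

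It also gives $D_{\mathcal A}-D^*_{\mathcal A}=O(\operatorname{res}(s))$. At the point $(\bar X,\omega^*,D^*_{\mathcal A})$, the function $\mathcal L_\sigma$ has value $v$ and zero gradient. Taylor's formula gives the second inequality.

(iv) For every $\mathcal A\subseteq\mathcal P$ and every choice of $a_e\in\{L_e,U_e\}$, discard the thin set of data for which $a$ is a critical value of $X\mapsto D(X)_{\mathcal A}$. Now take $\mathcal A$ to be the set of active pairs. By (3), $\nu$ is orthogonal to the range of the derivative of this map. That derivative is surjective, so $\nu=0$. □

## 5 Algorithm PREEEDM and Its Linear Convergence

**Algorithm 1** (`PREEEDM` [22])

1. Choose $\rho>0$ and $D^0\in\mathcal S^n$.
2. For $k=0,1,\dots$, take any $Z^k\in\Pi(D^k)$ and any $D^{k+1}\in\operatorname{Prox}_\rho(Z^k)$.

The projection requires one truncated eigendecomposition, and the proximal step separates over the pairs. For $\rho\le\rho_o$, the scalar problems may be nonconvex, but they still have explicit solutions. For $e\in\mathcal E$, one compares those of the following candidates that lie in $[L_e,U_e]$: the numbers $L_e$, $U_e$, $\delta_e^2$, and the squares of the positive roots of $y^3-Z^k_ey\pm W_e/(2\rho)=0$.

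**Theorem 1** *For each $n$, $r$ and $\mathcal E$ there is a nonzero polynomial $p$ with the following property. Let $\rho>0$, and suppose that $p(W/\rho,\delta,L,U)\ne0$. Then there is $q\in(0,1)$ such that every run of Algorithm 1 satisfies:*

*(i) $(D^k,Z^k)$ converges to a fixed pair $(D^*,Z^*)$. In particular, $D^*$ is stationary for (2).*

*(ii) $\|D^k-D^*\|+\|Z^k-Z^*\|=O(q^k)$, and for all large $k$,*

$$F(D^{k+1})-F(D^*)\le q^2\big(F(D^k)-F(D^*)\big).$$

*(iii) For all large $k$ and all $e\in\mathcal E$, the residuals $\sqrt{D^k_e}-\delta_e$ and $\sqrt{D^*_e}-\delta_e$ have the same sign in $\{-1,0,1\}$.*

*Proof* The iteration depends on $(W,\rho)$ only through $W/\rho$. The same is true of Prop. 1 with $\mu=1/\rho$, after rescaling $\omega$. We may therefore take for $p$ a nonzero polynomial vanishing on the thin set for $\mu=1$, and use Prop. 1 with $\mu=1/\rho$.

Let $k\ge1$ throughout. Then $D^k\in\mathcal B$, and by Lemma 1 the iterates lie in a bounded set that does not depend on the run.

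*Step 1: accumulation points.* Put $Q_k(D):=\psi(D)+\frac\rho2\|D-Z^k\|^2$. We have

$$F(D^{k+1})\le Q_k(D^{k+1})\le Q_k(D^k)=F(D^k),\tag{10}$$

so $F(D^k)$ decreases to a limit $F^*$.

Let $(D,Z,D^+)$ be an accumulation point of $(D^k,Z^k,D^{k+1})$. By continuity, $Z\in\Pi(D)$ and $D^+\in\operatorname{Prox}_\rho(Z)$. Both inequalities in (10) become equalities in the limit. The first gives $Z\in\Pi(D^+)$, and the second gives $D\in\operatorname{Prox}_\rho(Z)$.

Thus $(D,Z)$ and $(D^+,Z)$ are fixed pairs with the same value $v:=F^*/2$. Put $\omega^*:=\omega(v)$. By (8) and Prop. 1(i),

$$\rho(Z-D)=\Omega(\omega^*)=\rho(Z-D^+),$$

so $D=D^+$. Since the accumulation point was arbitrary,

$$\ell_k:=\|D^{k+1}-D^k\|\to0,\qquad\rho(Z^k-D^k)\to\Omega(\omega^*).$$

Prop. 1(i) also shows that $D^k_e$ converges to some $D^*_e$ for each $e\in\mathcal E$.

*Step 2: identification and sufficient decrease.* Put $\omega^k_e:=\rho(Z^k_e-D^{k+1}_e)$. Then $\omega^k\to\omega^*$, and $\omega^k_e\in\partial\psi_e(D^{k+1}_e)$ by (6). We distinguish three kinds of pairs.

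Suppose $e\in\mathcal E$ and $D^*_e\in\{L_e,U_e,\delta_e^2\}$. By Prop. 1(ii), $|\omega^k_e|\ne W_e/(2\sqrt{D^{k+1}_e})$ for large $k$. Hence $D^{k+1}_e\in\{L_e,U_e,\delta_e^2\}$, and so $D^{k+1}_e=D^*_e$ eventually.

Suppose $e\in\mathcal E$ and $D_e^*$ is none of these three numbers. The sign of the residual is then eventually constant, which completes the proof of (iii). Moreover, $D^*_e$ is an interior minimizer of

$$t\mapsto\psi_e(t)+\frac\rho2(t-D^*_e-\mu\omega^*_e)^2 .$$

The third derivative of this function is nonzero at $D^*_e$, so its second derivative $\rho+\psi_e''(D^*_e)$ must be strictly positive. For large $k$, the scalar subproblem is therefore uniformly strongly convex on an interval containing $D^k_e$ and $D^{k+1}_e$.

If $e\notin\mathcal E$, the scalar subproblem is strongly convex with modulus $\rho$.

Summing over the pairs and using (10), we obtain

$$F(D^k)-F(D^{k+1})\ge c\,\ell_k^2\qquad\text{for large }k.\tag{11}$$

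The constant $c>0$ depends on the run only through $v$. There are finitely many such values, so one $c$ serves all runs.

*Step 3: the error bound.* Let $X^k$ be a configuration of $Z^k$. The triples $s^k:=(X^k,D^{k+1},\omega^k)$ are admissible and bounded. By Lemma 1 and (4), $\rho(Z^k-D^k)=\Omega(\tilde\omega^k)$, where

$$X^k\Omega(\tilde\omega^k)=0,\qquad D(X^k)-D^k=\mu K\tilde\omega^k.$$

Since $\omega^k-\tilde\omega^k=\rho(D^k-D^{k+1})$, we get $\operatorname{res}(s^k)=O(\ell_k)$. Step 1 gives $\mathcal L(s^k)\to v$. As the stationary values are finite in number, (9) holds with this $v$ for large $k$:

$$\|\omega^k-\omega^*\|=O(\ell_k),\qquad|2\mathcal L(s^k)-F^*|=O(\ell_k^2).\tag{12}$$

Define $\xi$ by $\mu K\xi=D(X^k)-D^{k+1}$. By (4), $D^{k+1}+\mu\Omega(\xi)\in\mathcal M$. Consequently,

$$F(D^{k+1})\le\psi(D^{k+1})+\mu\,\xi\cdot K\xi=2\mathcal L(s^k)+\mu\,(\xi-\omega^k)\cdot K(\xi-\omega^k).$$

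The last term is $O(\operatorname{res}(s^k)^2)$. Hence

$$F(D^{k+1})-F^*\le C\ell_k^2\qquad\text{for large }k,\tag{13}$$

with $C$ independent of the run.

*Step 4: the rate.* Inequalities (11) and (13) give $F(D^{k+1})-F^*\le q^2(F(D^k)-F^*)$ with $q^2:=C/(C+c)$. Then (11) gives $\ell_k=O(q^k)$, so $D^k$ converges at this rate. By (12), so does $Z^k=D^k+\mu\Omega(\tilde\omega^k)$. The limit is a fixed pair by Step 1. □

**Comment:** For each fixed $\rho$, the hypothesis holds with probability one after an arbitrarily small random perturbation of $\pi$ that has a density. Also, if $p(\pi)\ne0$, then $p(W/\rho,\delta,L,U)$ is a nonzero polynomial in $1/\rho$. For such data the theorem covers all but finitely many $\rho>0$.

Lower bounds $L_e=0$ on measured pairs may be allowed as well, for almost all values of the remaining data. Indeed, $Z^k$ is bounded and $\psi_e$ has slope $-\infty$ at zero, so $D^k_e\ge c_1>0$ for $k\ge2$. From then on the run is also a run for all $L_e\in(0,c_1)$, and Fubini's theorem provides a choice with $p\neq0$. □

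The next example shows that some data must be excluded.

**Example 1** Let $n=3$, $r=1$ and $\mathcal E=\{\{1,3\}\}$, with $W_{13}=16$, $\delta_{13}=1$ and $\rho=9$. Use the bounds $[1/2,12]$ for $D_{13}$ and $[3,5]$ for $D_{12}$ and $D_{23}$. Since $\rho_o=4$, all hypotheses of [22, Thm. 2] hold.

Suppose $D_{12}=D_{23}=3$ and $D_{13}=b\in(4,12)$. The matrix $-JDJ$ has eigenvectors $(1,0,-1)^T$ and $(1,-2,1)^T$, with eigenvalues $b$ and $(12-b)/3$. The projection discards the second one, so

$$Z_{12}=Z_{23}=3-\frac{12-b}9,\qquad Z_{13}=b+\frac{12-b}{18}.$$

The next iterate again has $D_{12}=D_{23}=3$. Its entry $b^+=D_{13}$ solves

$$h(b^+)=b+\frac{12-b}{18},\qquad h(t):=t+\frac8{9\sqrt t}.$$

The right-hand side is the tangent at $t=4$ to the strictly convex function $h$, which is increasing on $[1,\infty)$. Hence $4<b^+<b$, and $b_k\to4$. Since $h'(4)=17/18$ and $h''(4)=1/48$, Taylor's formula gives $(b_{k+1}-4)^{-1}-(b_k-4)^{-1}\to3/272$. Therefore

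$$b_k-4\sim\frac{272}{3k}.$$

The same computation applies to all $\delta_{13}$ near $1$, so perturbing the dissimilarities alone does not suffice. □

## 6 Solving the Original REE Model

A fixed penalty is generally inexact. If the limit in Thm. 1 lies in $\mathcal M$, then $\omega^*=0$. This forces each measured $D^*_e$ to be the point of $[L_e,U_e]$ nearest to $\delta_e^2$, which is impossible when these clipped measurements are inconsistent. We remove the bias by shifting the arguments of the two maps.

We assume that one feasible matrix $D^{\rm f}\in\mathcal B\cap\mathcal M$ is known. Some such assumption is needed, because deciding feasibility is NP-hard in general [17]. If $(n-1)^2\max_eL_e\le\min_eU_e$ and $\max_eL_e>0$, points on a line with spacing $\sqrt{\max_eL_e}$ provide one.

Stage $j$ of the method uses the tolerance $\varepsilon_j:=2^{-j}$ and the functions

$$H_j(D,Z):=\psi(D)+\langle\Lambda_{j-1},Z-D\rangle+\frac{\rho_j}2\|Z-D\|^2,\qquad F_j(D):=\min_{Z\in\mathcal M}H_j(D,Z).$$

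The minimum is attained on $\Pi(D-\Lambda_{j-1}/\rho_j)$.

**Algorithm 2** (`PREEEDM` with multiplier shifts)

Choose $D_0\in\mathcal B$ and $\rho_1>2\rho_o$, and set $\Lambda_0:=0$. For $j=1,2,\dots$:

1. Set $D:=D_{j-1}$. If $F_j(D)>\psi(D^{\rm f})+1$, *restart* by setting $D:=D^{\rm f}$.
2. Take $Z\in\Pi(D-\Lambda_{j-1}/\rho_j)$ and $D^+\in\operatorname{Prox}_{\rho_j}(Z+\Lambda_{j-1}/\rho_j)$. If $\rho_j\|D^+-D\|>\varepsilon_j$, set $D:=D^+$ and repeat this step.
3. Set $D_j:=D^+$, $Z_j:=Z$, $R_j:=\|Z_j-D_j\|$ and $\Lambda_j:=\Lambda_{j-1}+\rho_j(Z_j-D_j)$.
4. Set $\rho_{j+1}:=\rho_j$ if $R_j\le\varepsilon_j$, and $\rho_{j+1}:=2\rho_j$ otherwise.

One execution of Step 2 is called an *inner step*. It costs one projection and one proximal map, as does an iteration of Algorithm 1. Let $\widehat D^k$ be the matrix $D^+$ produced by the $k$th inner step, counted over all stages.

**Theorem 2** *Fix $n$, $r$ and $\mathcal E$. For all data outside a thin set for which a feasible $D^{\rm f}$ is given, every run of Algorithm 2 satisfies:*

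*(i) Every stage terminates, $\rho_j$ is eventually constant, and there are finitely many restarts.*

*(ii) The number of inner steps per stage is bounded.*

*(iii) There are $X^*$ and $\omega^*$ satisfying the KKT conditions (7) of problem (1), and $q\in(0,1)$, such that*

$$\|\widehat D^k-D(X^*)\|=O(q^k),\qquad\|Z_j-D(X^*)\|+\|\Lambda_j-\Omega(\omega^*)\|=O(2^{-j}).$$

*Proof* We use Prop. 1 with $\mu=0$. The function $\psi_e$ is convex below $\delta_e^2$ and has a convex kink there. Above $\delta_e^2$, its second derivative is at least $-W_e/(4\delta_e^3)$. Thus $\psi+\frac{\rho_o}2\|\cdot\|^2$ is convex, as in [22], and each inner step satisfies

$$F_j(D^+)\le H_j(D^+,Z)\le F_j(D)-\frac{\rho_j}4\|D^+-D\|^2.\tag{14}$$

Since $F_j$ is bounded below, every stage terminates.

Put $h_j:=H_j(D_j,Z_j)$ and $\bar f:=\psi(D^{\rm f})+1$. Because $F_j(D^{\rm f})\le\psi(D^{\rm f})$, the restart rule and (14) give

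$$h_j=\psi(D_j)+\frac{\|\Lambda_j\|^2-\|\Lambda_{j-1}\|^2}{2\rho_j}\le\bar f.\tag{15}$$

*Step 1: $R_j\to0$.* This is clear if $\rho_j$ is bounded. Suppose $\rho_j\to\infty$, and put $l_j:=\|\Lambda_{j-1}\|/\rho_j$. By (15), $\|\Lambda_j\|\le\|\Lambda_{j-1}\|+(2\rho_j\bar f)^{1/2}$. Hence

$$l_{j+1}\le\begin{cases}l_j+\varepsilon_j&\text{if }\rho_{j+1}=\rho_j,\\ \frac12l_j+(\bar f/2\rho_j)^{1/2}&\text{if }\rho_{j+1}=2\rho_j.\end{cases}$$

The second case occurs infinitely often and $\sum_j\varepsilon_j<\infty$, so $l_j\to0$. It follows that $R_j\le2l_j+(2\bar f/\rho_j)^{1/2}\to0$.

*Step 2: the multipliers are bounded.* Let $X_j$ be a configuration of $Z_j$, and let $\omega_j$ be the vector of off-diagonal entries of $\Lambda_j$. The $X_j$ are bounded by Step 1, and $s_j:=(X_j,D_j,\omega_j)$ is admissible by (6).

By Lemma 1 and the stopping test, $\Lambda_j$ is within $\varepsilon_j$ of a stress matrix annihilated by $X_j$. Also, the diagonal entries of $Z_j$ are at most $R_j$ in modulus, so $D(X_j)-D_j=O(R_j)$. Therefore

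$$\Lambda_j-\Omega(\omega_j)=O(\varepsilon_j),\qquad\operatorname{res}(s_j)=O(\varepsilon_j+R_j).\tag{16}$$

Suppose $\|\omega_j\|\to\infty$ along a subsequence. The first term in the formula for $\partial\psi_e$ is bounded, because $L_e>0$ on $\mathcal E$. So an accumulation point $(X,\nu)$ of $(X_j,\omega_j/\|\omega_j\|)$ along this subsequence satisfies the hypotheses of Prop. 1(iv), with $\|\nu\|=1$. This is a contradiction.

Thus $\Lambda_j$ is bounded. So is $\rho_jR_j=\|\Lambda_j-\Lambda_{j-1}\|$, and hence $\rho_jR_j^2\to0$.

*Step 3: the stationary value settles.* We have

$$h_j=\psi(D_j)+\langle\Lambda_j,Z_j-D_j\rangle-\tfrac12\rho_jR_j^2,\qquad2\mathcal L(s_j)=\psi(D_j)+\langle\Omega(\omega_j),Z_j-D_j\rangle.$$

By (9) and (16), for large $j$ there are stationary values $v_j$ with

$$h_j=2v_j+O\big((\varepsilon_j+R_j)^2+\rho_jR_j^2\big),\qquad\Lambda_j-\Omega(\omega(v_j))=O(\varepsilon_j+R_j).\tag{17}$$

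Furthermore,

$$F_{j+1}(D_j)\le H_{j+1}(D_j,Z_j)=h_j+\tfrac12(\rho_j+\rho_{j+1})R_j^2\le h_j+\tfrac32\rho_jR_j^2.\tag{18}$$

Together with (14), this gives $h_{j+1}\le h_j+o(1)$. If stage $j+1$ restarts, it even gives $h_{j+1}\le h_j-1+o(1)$.

The $v_j$ lie in a finite set, so they are eventually nonincreasing, and then equal to a constant $v$. In particular, the restarts stop. Put $\omega^*:=\omega(v)$.

*Step 4: the penalty is bounded.* By (17), for large $j$,

$$\rho_jR_j=\|\Lambda_j-\Lambda_{j-1}\|\le C(\varepsilon_j+R_j+\varepsilon_{j-1}+R_{j-1}).$$

With $x_j:=R_j/\varepsilon_j$, this reads $(\rho_j-C)x_j\le C(3+2x_{j-1})$. If $\rho_j\to\infty$, then $x_j\to0$, and the penalty stops doubling. This contradiction proves (i). Hence $\rho_j=\bar\rho$ and $R_j\le\varepsilon_j$ for large $j$.

*Step 5: the rate.* Now (17) gives $h_j=2v+O(\varepsilon_j^2)$. Sum (14) over the inner steps of stage $j+1$ and use (18). For large $j$,

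$$\frac{\bar\rho}4\sum\|D^+-D\|^2\le F_{j+1}(D_j)-h_{j+1}=O(\varepsilon_{j+1}^2).$$

Every inner step except the last is longer than $\varepsilon_{j+1}/\bar\rho$. The number of inner steps per stage is thus bounded by some $m$, which proves (ii).

The total length of the steps in stage $j$ is $O(2^{-j})$. So $\widehat D^k$ converges to some $D^*$, at the rate $q=2^{-1/m}$. The estimates for $Z_j$ and $\Lambda_j$ follow from $R_j\le\varepsilon_j$ and (17). Finally, by (16), any accumulation point of $s_j$ is a stationary triple $(X^*,D^*,\omega^*)$ for $\mu=0$. Hence $D^*=D(X^*)$ and (7) holds. □

## 7 Conclusion

For generic data, `PREEEDM` converges linearly from every starting point, on every measurement graph and without a threshold on the penalty parameter. Given a feasible point and positive lower bounds on the measured pairs, multiplier shifts give a linear rate for the original REE model as well. An $\epsilon$-approximation of the limiting KKT point then costs $O(\log(1/\epsilon))$ truncated eigendecompositions.

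The rates are asymptotic, and their constants are not explicit. The limits are stationary points, and we do not claim that they are minimizers. Instances with exact coincidences in the data, such as unit weights or fixed anchor distances, are guaranteed to be covered only after a small perturbation. We have not tested Algorithm 2 numerically.

## References

1. V.I. Arnold, S.M. Gusein-Zade and A.N. Varchenko, *Singularities of Differentiable Maps*, Vol. I, Birkhäuser, 1985.
2. H. Attouch, J. Bolte and B.F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. A.R. Conn, N.I.M. Gould and Ph.L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM J. Numer. Anal., 28 (1991), pp. 545–572.
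5. T. Deng and T. Wang, *Robust multi-dimensional scaling via accelerated alternating projections*, arXiv:2501.02208, 2025.
6. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
7. D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.
8. D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Transversality and alternating projections for nonconvex sets*, Found. Comput. Math., 15 (2015), pp. 1637–1651.
9. D. Fernández and M.V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22 (2012), pp. 384–407.
10. S.J. Gortler, A.D. Healy and D.P. Thurston, *Characterizing generic global rigidity*, Amer. J. Math., 132 (2010), pp. 897–939.
11. A. Landeros, O.H. Madrid Padilla, H. Zhou and K. Lange, *Extensions to the proximal distance method of constrained optimization*, arXiv:2009.00801, 2020.
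12. G. Li and T.K. Pong, *Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods*, Found. Comput. Math., 18 (2018), pp. 1199–1232.
13. B. Liu, K. Deng, Z. Wang and Z. Wen, *A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates*, arXiv:2608.19847, 2026.
14. Z. Lu and Y. Zhang, *An augmented Lagrangian approach for sparse principal component analysis*, Math. Program., 135 (2012), pp. 149–193.
15. Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.
16. Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, Math. Program., published online, 2024.
17. J.B. Saxe, *Embeddability of weighted graphs in $k$-space is strongly NP-hard*, Proc. 17th Allerton Conference, 1979, pp. 480–489.
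18. J.E. Spingarn and R.T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.
19. M. Tao, *Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework*, arXiv:2609.28306, 2026.
20. J. Xu, G. Li and T.K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263, 2026.
21. M. Zhao, Q. Li and H.-D. Qi, *A robust EDM optimization approach for 3D single-source localization with angle and range measurements*, arXiv:2510.13498, 2025.
22. S. Zhou, N. Xiu and H.-D. Qi, *Robust Euclidean embedding via EDM optimization*, Math. Program. Comput., 12 (2020), pp. 337–387. Numbered statements refer to the preprint of March 2018.
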